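# A Local Power Ceiling for Repeated Data Splitting in Linear Sequential Mediation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical tests of a mediation pathway are conservative when both of its links are weak. The Sequentially Ordered Mediation Effect Test (SOMET) divides the sample into $Q$ folds, studentizes the $Q$ Sobel statistics, and combines the $p$-values of $B$ random divisions to regain power. We determine how much power this repetition can regain. We consider the linear model with normal errors, $Q\to\infty$ equal folds with $Q=O(n^{1/2})$, and links of order $n^{-1/2}$.

Suppose that $\log B=o(Q)$. Then every monotone combination of the two-sided $p$-values that keeps level $\psi$ at all local nulls has limiting power at most $\psi/P(|\mathcal N(0,1)|>1)$ against every local alternative. At the 5% level this ceiling is $0.158$. For $\psi<0.317$ the constant is sharp once $B/Q^2\to\infty$. The ceiling disappears when $B$ is exponential in $Q$.

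Within the range $\log B=o(Q)$, the equally weighted Cauchy combination has a transition at $\log B\asymp Q^{1/2}$. Below it, local power equals size. At or above it, the worst local Type I error is at least $0.317$, whatever the nominal level. The proofs rest on an exponentially accurate approximation to the distribution of a split $p$-value given the data.

## 1 Introduction

Life-course studies ask whether an early exposure acts on a later outcome through a sequence of mediators, such as birth weight followed by an adolescent biomarker. In the linear model of Kundu, Chen and Song (2026), the effect that enters this sequence at the $k$th mediator is a product $\alpha_k\eta_k$. The first factor links the exposure to that mediator, and the second collects all routes from the mediator to the outcome. When both factors are near zero, the Sobel and MaxP tests reject far less often than their level allows.

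Kundu et al. (2026) propose SOMET for this problem, extending the single-mediator test of Roy et al. (2024). It applies Student's $t$ test to the Sobel statistics of $Q$ random folds, with $Q=\lfloor n^{1/2}/2\rfloor$ recommended. Both papers prove a pivotal null limit for one split and fixed $Q$. Both also report that one split can lose power, so they repeat the split $B$ times and apply the Cauchy combination of Liu and Xie (2020). Neither paper derives the size or power of the repeated procedure. One might hope that more splits, or a better combination rule, would recover the power of the full sample.

Existing theory for repeated splitting does not settle this question. The merging rules of Rüger (1978), Meinshausen et al. (2009) and Vovk and Wang (2020) guarantee validity under arbitrary dependence. Guo and Shah (2025) calibrate an aggregate by subsampling, and Ritzwoller and Romano (2023) study how many splits make an aggregate reproducible. The closest work to our Cauchy result is Ota (2026), who finds that a latent Gaussian factor shifts the Cauchy statistic and distorts its size at a fixed level. There the dependence model is assumed. Here it must be derived from random partitions of one sample, including events of probability $1/B$.

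This paper makes three contributions. First, we show that near the double null the split $p$-values respond to the data through a single polynomial in three normalized sums. Second, we deduce a ceiling on the local power of all locally valid monotone rules with $\log B=o(Q)$, and construct rules showing that the constant and the range of $B$ are both sharp. Third, we obtain the limiting behavior of SOMET itself in this range. All limits are joint in $n$, $Q$ and $B$, and they cover the recommended growth rate of $Q$.

Section 2 formulates the problem, Section 3 gives the conditional approximation, and Section 4 draws its consequences for inference. Section 5 discusses their scope. Proofs are in Supplementary Section A.

## 2 Formulation

### 2.1 Setup

Let $S$ be an exposure, $\boldsymbol W$ baseline covariates, $M_1,\dots,M_K$ ordered mediators and $Y$ an outcome, with

$$
M_k=\alpha_kS+\sum_{j<k}\xi_{k|j}M_j+\boldsymbol\delta_k^T\boldsymbol W+\epsilon_k,\qquad
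Y=\gamma_SS+\sum_{k=1}^K\beta_kM_k+\boldsymbol\delta_Y^T\boldsymbol W+\epsilon_Y .
$$

Put $\eta_k=\beta_k+\sum_{j>k}\xi_{j|k}\eta_j$. We fix $k$ and test $H_0:\alpha_k\eta_k=0$, the absence of the composite pathway $S\to M_k\leadsto Y$.

Write $X=(\boldsymbol W,M_1,\dots,M_{k-1})$. Substituting out the later mediators shows that $\eta_k$ is the coefficient of $M_k$ in the regression of $Y$ on $(X,S,M_k)$. Let $T=(T_\alpha,T_\eta)$ be the usual least-squares $t$ ratios for $\alpha_k$ in the regression of $M_k$ on $(X,S)$, and for $\eta_k$ in this regression of $Y$.

**Assumption 1.** *The $n$ observations are independent and identically distributed. The errors are independent, centered, nondegenerate normal variables, independent of $(S,\boldsymbol W)$. The law of $(X,S)$ is fixed and sub-Gaussian, with a nonsingular second-moment matrix.*

A binary exposure and an intercept in $\boldsymbol W$ are allowed. By linear changes of variables that preserve the $t$ ratios in every subsample, we may take the observation to be $O=(X,S,M,Y)$, where $(X,S)$ has second-moment matrix $I$ and

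$$
M=n^{-1/2}h_1S+e_1,\qquad Y=n^{-1/2}h_2M+e_2. \tag{1}
$$

Here $e_1,e_2$ are independent standard normal variables, independent of $(X,S)$. The parameters $h_1,h_2$ are the standardized values of $n^{1/2}\alpha_k$ and $n^{1/2}\eta_k$. We write $P_h$ for this model and hold $h\in\mathbb R^2$ fixed as $n\to\infty$. It is a *local null* if $h_1h_2=0$ and a *local alternative* otherwise.

### 2.2 Repeated Splitting and Combination Rules

**Assumption 2.** *The $Q$ folds have equal size $m=n/Q$, with $Q\to\infty$ and $Q/n^{1/2}\to\zeta\in[0,\infty)$.*

The recommended number of folds corresponds to $\zeta=1/2$. Let

$$
G(x,y)=\frac{2xy}{(x^2+y^2)^{1/2}},
$$

so that $G(T)$ is twice Sobel's statistic. Undefined statistics are set to zero. For a uniformly random partition of the data $\mathcal D$, with $t$ ratios $T_q$ in fold $q$, define

$$
R=\frac{\big|\sum_qG(T_q)\big|}{\{Q\sum_qG(T_q)^2\}^{1/2}}\in[0,1].
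$$

The absolute value of the studentized statistic in SOMET is $(Q-1)^{1/2}R/(1-R^2)^{1/2}$.

For $\theta<Q-1$, let $\mu_\theta$ be the law on $[0,1]$ with density proportional to

$$
(1-a^2)^{(Q-3-\theta)/2}. \tag{2}
$$

If the $G(T_q)$ were independent standard normal variables, $R$ would have law $\mu_0$. The two-sided Student $p$-value is therefore $p=\mu_0([R,1])$. Drawing $B=B_n$ partitions independently gives $p_1,\dots,p_B$.

A *monotone rule* rejects with probability $\phi_n(p_1,\dots,p_B)\in[0,1]$, where $\phi_n$ is measurable and nonincreasing in each argument. This includes the Cauchy, Fisher, Stouffer, Simes, harmonic-mean and quantile rules, with any nonnegative weights and critical values chosen independently of the data. A sequence of rules is *locally valid at level $\psi$* if

$$
\limsup_{n\to\infty}P_h(\text{reject})\le\psi\qquad\text{whenever }h_1h_2=0 .
$$

Uniform asymptotic control of the Type I error implies local validity. Control at each fixed value of $(\alpha_k,\eta_k)$ does not.

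## 3 Conditional Distribution of the Split $p$-Values

Under $P_0$ the functions

$$
u_1(O)=SM,\qquad u_2(O)=MY,\qquad u_3(O)=S(M^2-1)Y/\sqrt2
$$

are centered and orthonormal. Let $Z_{nj}=n^{-1/2}\sum_iu_j(O_i)$. The log-likelihood ratio of $P_h$ to $P_0$ is $h_1Z_{n1}+h_2Z_{n2}-|h|^2/2+o_P(1)$. Hence $P_h$ is contiguous to $P_0$, and Le Cam's third lemma gives

$$
Z_n\xrightarrow{d}Z\sim\mathcal N\{(h_1,h_2,0),I_3\}\qquad\text{under }P_h .
$$

Define

$$
U(z)=(z_1^2-1)(z_2^2-1)+2\sqrt2\,\zeta z_1z_2z_3+2\zeta^2(z_3^2-1),\qquad \kappa=\frac{9\pi}{32}, \tag{3}
$$

and put $U_n=U(Z_n)$.

For a monotone rule, let $\pi_n(\theta)$ be its rejection probability when the $B$ values of $R$ are drawn independently from $\mu_\theta$. The laws (2) have monotone likelihood ratio, so $\pi_n$ is nondecreasing.

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $\log B=o(Q)$. Fix $h$ and $\delta>0$. With $P_h$-probability tending to one, all monotone rules satisfy*

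$$
\pi_n(\kappa U_n-\delta)-\delta\ \le\ P(\text{reject}\mid\mathcal D)\ \le\ \pi_n(\kappa U_n+\delta)+\delta .
$$

Supplementary Sections A.1–A.5 contain the proof. In effect, the data lower the degrees of freedom in (2) by $\kappa U_n$, and a monotone rule sees nothing else.

The statistic $U_n$ ranks data sets poorly as evidence of mediation. If the first link is strong and the second is absent, $U_n$ is close to $Z_{n1}^2(Z_{n2}^2-1)$. This is large and positive whenever $|Z_{n2}|$ appreciably exceeds one. The resulting constant is

$$
\omega=P(|\mathcal N(0,1)|>1)=0.3173\ldots
$$

## 4 Inference

### 4.1 A Ceiling for Monotone Rules

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $\log B=o(Q)$. Consider a sequence of monotone rules and any $h\in\mathbb R^2$.*

*(i) If the rules are locally valid at level $\psi$, then $P(\text{reject}\mid\mathcal D)\le\psi/\omega+o_{P_h}(1)$. In particular,*

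$$
\limsup_{n\to\infty}P_h(\text{reject})\le\psi/\omega .
$$

*(ii) If $B=o(Q^2)$, then $P(\text{reject}\mid\mathcal D)=\pi_n(0)+o_{P_h}(1)$, whether or not the rules are valid. In particular, $P_h(\text{reject})-P_0(\text{reject})\to0$.*

The bound in (i) does not improve with the strength of the local signal. At $\psi=0.05$ and $h=(4,4)$, the MaxP test has limiting power $0.96$, while no rule covered by (i) exceeds $0.158$.

Repetition is also meant to remove dependence on the random seed. Call a sequence of rules *reproducible* if, under $P_0$, two independent runs on the same data agree with probability tending to one.

**Corollary 1.** *Under the conditions of Theorem 2, every reproducible sequence of monotone rules that is locally valid at a level $\psi<\omega$ satisfies $P_h(\text{reject})\to0$ for all $h$.*

Both results are proved in Supplementary Section A.6.

### 4.2 Sharpness

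**Theorem 3.** *Suppose that Assumptions 1–2 hold and $0<\psi<\omega$. Fix $h$ with $h_1h_2\ne0$.*

*(i) If $B/Q^2\to\infty$ and $\log B=o(Q)$, then for each $\psi'\in(0,\psi/\omega)$ there are monotone rules, locally valid at level $\psi$, with*

$$
\lim_{t\to\infty}\lim_{n\to\infty}P_{th}(\text{reject})=\psi'.
$$

*(ii) If $\liminf(\log B)/Q>0$, then there are monotone rules, locally valid at level $\psi$, with*

$$
\lim_{t\to\infty}\liminf_{n\to\infty}P_{th}(\text{reject})=1.
$$

The rules are constructed in Supplementary Section A.7. With the recommended $Q$, passing the ceiling thus takes $\exp(cn^{1/2})$ splits for some $c>0$, and any $c>0$ suffices.

### 4.3 The Cauchy Combination

With equal weights, SOMET rejects when

$$
T_B=B^{-1}\sum_{b=1}^B\cot(\pi p_b)>\cot(\pi\psi).
$$

**Theorem 4.** *Suppose that Assumptions 1–2 hold, $\log B=o(Q)$ and $(\log B)^2/Q\to\lambda\in[0,\infty]$. Fix $h$ and $\psi\in(0,1)$.*

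*(i) If $\lambda<\infty$, then under $P_h$*

$$
T_B\xrightarrow{d}\mathcal C+\frac{9\lambda}{64}\,U(Z),
$$

*where $\mathcal C$ is standard Cauchy and independent of $Z$.*

*(ii) If $\lambda=\infty$, then $P(\text{reject}\mid\mathcal D)-1\{U_n>0\}\to0$ in $P_h$-probability.*

*Consequently, if $\lambda=0$, the rejection probability tends to $\psi$ at every $h$. If $\lambda>0$, then $\lim_{t\to\infty}\lim_nP_{(t,0)}(\text{reject})=\omega$.*

The proof is in Supplementary Section A.8. When $\lambda=\infty$ and $\zeta=0$, SOMET asymptotically rejects exactly when $|Z_{n1}|$ and $|Z_{n2}|$ are both above one or both below one. Its Type I error at $\alpha_k=\eta_k=0$ then tends to

$$
\omega^2+(1-\omega)^2\approx0.567
$$

at every nominal level. This is consistent with the single-split theorem of Kundu et al. (2026). It shows that the tail robustness of the Cauchy combination gives no fixed-level guarantee for repeated splits.

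## 5 Concluding Remarks

In the setting studied here, the power that many folds lose near the double null cannot be restored by monotonically combining subexponentially many split $p$-values. Changing the weights, the transformation or the critical value does not help, because all such rules order data sets by the same statistic $U_n$.

The ceiling does not apply to a fixed number of folds, or to alternatives in which one link stays bounded away from zero. It also excludes procedures that use the data beyond the split $p$-values. These include the calibration of Guo and Shah (2025) and the full-sample tests of Miles and Chambaz (2021) and van Garderen and van Giersbergen (2020). The rules in Theorem 3 are proved to be locally valid only, and binary and count outcomes are not treated.

Our results are asymptotic and do not quantify the loss at a given sample size. At $n=2000$, $Q=22$ and $B=500$, the coefficient of $U$ in Theorem 4 is about $0.25$, against a 5% critical value of $6.31$. This is compatible with the accurate double-null calibration in the simulations of Kundu et al. (2026). It also suggests rerunning SOMET with fresh splits whenever it reports a discovery that the full-sample $t$ ratios do not support.

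# Supplementary Materials

## A Proof of Main Results

Sections A.1–A.4 work under $P_0$ and Assumptions 1–2, for large $n$. Positive constants $c,C$ may change between occurrences. Note that $Q=O(m)$.

We bound the ratio of the conditional Laplace transform to its Gaussian counterpart, and then invert the transform. The first step is related in spirit to the second-moment bounds of Han and Niles-Weed (2024). The second follows saddlepoint and mod-φ methods (Daniels and Young, 1991; Féray et al., 2016).

### A.1 Expansions for One Fold

**Truncation.** Let $\Gamma=m^{-1}\sum O_iO_i^T$ within a fold. Its $t$ ratios are $\nu_j^{1/2}\tau_j(\Gamma)$, $j=1,2$, where $\nu_j=m-O(1)$ are the residual degrees of freedom. Each $\tau_j$ equals $r/(1-r^2)^{1/2}$ for the relevant partial correlation $r$. The function $\tau_1$ does not involve the $Y$ entries, and

$$
\begin{aligned}
\tau_1(I+\Delta)&=\Delta_{SM}+O(|\Delta|^2),\\
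\tau_2(I+\Delta)&=\Delta_{MY}-\sum_{b\in(X,S)}\Delta_{Mb}\Delta_{bY}-\tfrac12\Delta_{MY}(\Delta_{MM}+\Delta_{YY})+O(|\Delta|^3).
\end{aligned}\tag{A.1}
$$

Fix a small $\delta_0>0$ and call the fold *regular* if the Frobenius norm $|\Gamma-I|$ is at most $\delta_0$. Multiply $\tau$ by a smooth function of this norm that equals one on $[0,\delta_0]$ and vanishes beyond $2\delta_0$.

By Bernstein's inequality, a fold is regular except with probability $Ce^{-cm}$, and the modified $T$ is sub-Gaussian uniformly in $m$. By a union bound and Markov's inequality, the modification changes the conditional law of $R$ by $O_P(e^{-cQ})$ in total variation. We use the modified $T$ in Sections A.1–A.4. Changing the sign of $M$ reverses both of its coordinates, and changing the sign of $Y$ reverses the second.

**Gaussian tilts.** Let $V=(V_1,V_2)$ be standard bivariate normal. Doubling its polar angle shows that $G(V)$ and $(V_1^2-V_2^2)/|V|$ are independent standard normal variables whose squares sum to $|V|^2$ (compare Glonek, 1993). Put $g=(G,G^2)$, and for small $s\in\mathbb C^2$ let

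$$
H(s)=\log Ee^{s\cdot g(V)}=\frac{s_1^2}{2(1-2s_2)}-\frac12\log(1-2s_2),\qquad w_s=e^{s\cdot g-H(s)} .
$$

For small real $a$, the tilt

$$
s(a)=\Big(\frac{a}{1-a^2},\,-\frac{a^2}{2(1-a^2)}\Big)
$$

gives $G(V)$ the law $\mathcal N(a,1-a^2)$. It preserves $E|V|^2$ and the symmetry between $V_1$ and $V_2$. Therefore

$$
E\{w_{s(a)}(V)(VV^T-I)\}=\begin{pmatrix}0&\rho(a)\\ \rho(a)&0\end{pmatrix}, \tag{A.2}
$$

where $\rho$ is odd and analytic. Direct expansion gives $w_{s(a)}=1+aG+O(a^3)$ pointwise. Hence

$$
\rho'(0)=E\{G(V)V_1V_2\}=\tfrac14E|V|^3=\tfrac34(\pi/2)^{1/2}=\kappa^{1/2}.
$$

Write the Hoeffding decomposition over the fold as

$$
w_s(T)=\sum_{J\subset\{1,\dots,m\}}w_{s,|J|}(O_J),
$$

where each kernel of positive order has mean zero in each argument. Norms of kernels are in $L^2$.

**Lemma A.1.** *Uniformly on a small complex ball about zero,*

$$
Ew_s(T)=1+O(m^{-1}),\qquad \operatorname{var}w_s(T)\le C|s|^2,\qquad \|w_{s,1}\|\le C/m .
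$$

*For $s=s(a)$ with $a$ small and real, the following limits hold in $L^2$:*

$$
m\,w_{s,1}\to\sqrt2\,\rho(a)u_3,\qquad m\,w_{s,2}\to\rho(a)(u_1\otimes u_2+u_2\otimes u_1).
$$

*Proof.* Given a design of full rank, the unmodified ratios are independent Student variables. Indeed, the first is a function of $(X,S,M)$, and the second is Student given these variables. On $|x|\le m^{1/2}$ each density differs from the normal density by at most $Cm^{-1}(1+x^4)e^{-x^2/4}$.

For any fixed $b>0$ we have $|w_s(x)-1|\le C|s|e^{b|x|^2}$ on a small enough ball. Irregular folds contribute $O(e^{-cm})$, by the Cauchy–Schwarz inequality. This proves the first two bounds.

*The first kernel.* Let $\Gamma^\circ$ be the second-moment matrix of $O_2,\dots,O_m$. Put

$$
T^\circ=\big(\nu_j^{1/2}\tau_j(\Gamma^\circ)\big)_{j=1,2},\qquad N=m^{1/2}(\Gamma^\circ-I),\qquad \Delta=O_1O_1^T-I,
$$

and let $u=(u_1,u_2)(O_1)$. Since $\Gamma-\Gamma^\circ=(\Delta-m^{-1/2}N)/m$, Taylor's formula gives, in every $L^p$,

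$$
d:=T-T^\circ=m^{-1/2}u+m^{-1}\{\tau''[N,\Delta]-\tau'[N]\}+O(m^{-3/2}), \tag{A.3}
$$

with derivatives taken at $I$.

The function $G$ is Lipschitz and its Hessian is $O(1/|x|)$. Treating $|d|\le|x|/2$ and $|d|>|x|/2$ separately, we obtain

$$
|w_s(x+d)-w_s(x)-\nabla w_s(x)\cdot d|\le C|d|^2(1+|x|^{-1})e^{b(|x|^2+|x+d|^2)} . \tag{A.4}
$$

At exponentially small cost, restrict to the event $|\Gamma^\circ-I|\le\delta_0$. On this event $T^\circ$ has a bounded density, so $|T^\circ|^{-1}$ is bounded in $L^p$ for each $p<2$. Also $\nabla w_s(T^\circ)$ has mean zero there, because $\nabla w_s$ is odd and the sign of $M$ can be reversed. Thus the term $m^{-1/2}u$ in (A.3) makes no first-order contribution to

$$
m\big[E\{w_s(T)\mid O_1\}-Ew_s(T^\circ)\big]. \tag{A.5}
$$

Apply Hölder's inequality to (A.4) conditionally on $O_1$, with exponent $3/2$ on $1+|T^\circ|^{-1}$ and exponent $3$ on the other factors. Together with (A.3), this bounds (A.5) in $L^3$, uniformly in $s$. Centering gives $\|w_{s,1}\|\le C/m$.

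For fixed $O_1$, the same estimates give uniform integrability. The pair $(N,T^\circ)$ converges in law to a jointly normal pair $(N_\infty,V)$ with $V=\tau'[N_\infty]$. Hence (A.5) converges pointwise, and so in $L^2$, to

$$
\tfrac12u^TE\{\nabla^2w_s(V)\}u+E\{\nabla w_s(V)\cdot\tau''[N_\infty,\Delta]\}+\text{constant}.
$$

Now take $s=s(a)$. Gaussian integration by parts identifies $E\nabla^2w_s(V)$ with the matrix (A.2). The singularity at zero is harmless, since the gradient is locally bounded and the Hessian is locally integrable. The first term is therefore $\rho SM^2Y$.

Integration by parts also gives

$$
E\{\partial_1w_s(V)N_\infty\}=\rho E(u_2OO^T),\qquad E\{\partial_2w_s(V)N_\infty\}=\rho E(u_1OO^T).
$$

The symmetric matrix $E(u_2OO^T)$ has ones in the $MY$ positions and zeros elsewhere. Likewise $E(u_1OO^T)$ has ones only in the $SM$ positions. By (A.1), the second term is thus $-\rho\Delta_{SY}=-\rho SY$. After centering, the limit is $\rho S(M^2-1)Y=\sqrt2\rho u_3$.

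*The second kernel.* Put $\bar u=m^{-1/2}\sum_i(u_1,u_2)(O_i)$. For a polynomial $F$, expanding monomials shows that $m$ times the second kernel of $F(\bar u)$ converges in $L^2$ to

$$
\sum_{j,l\le2}E\{F(V)(V_jV_l-\delta_{jl})\}\,u_j\otimes u_l .
$$

By uniform integrability, $E|w_s(T)-F(\bar u)|^2\to E|w_s(V)-F(V)|^2$. Polynomials are dense in Gaussian $L^2$, and Hoeffding projections are contractions. The claim now follows from (A.2). ∎

### A.2 Averaging over Partitions

Define

$$
\Lambda_n(s)=E\Big\{\prod_{q=1}^Qw_s(T_q)\Bigm|\mathcal D\Big\}
$$

and

$$
L_\rho(z)=\frac1{(1-\rho^2)^{1/2}}\exp\Big\{\frac{2\rho z_1z_2-\rho^2(z_1^2+z_2^2)}{2(1-\rho^2)}+\sqrt2\zeta\rho z_3-\zeta^2\rho^2\Big\}.
$$

By Mehler's formula and the generating function of the Hermite polynomials $\mathrm{He}_j$,

$$
L_\rho(z)=\sum_{i,l\ge0}\frac{(\sqrt2\zeta\rho)^i\rho^l}{i!\,l!}\,\mathrm{He}_i(z_3)\,\mathrm{He}_l(z_1)\,\mathrm{He}_l(z_2). \tag{A.6}
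$$

The coefficient of $\rho^2$ is $U(z)/2$.

**Lemma A.2.** *On a fixed complex ball about zero, $\sup|\Lambda_n|=O_P(1)$. For each small real $a$,*

$$
\Lambda_n(s(a))=k_n(a)L_{\rho(a)}(Z_n)+o_P(1),
$$

*where $k_n$ is deterministic and even, and $k_n(a)=1+O(a^4)$ uniformly in $n$.*

*Proof.* By Lemma A.1 and $Q=O(m)$, the factor $\{Ew_s(T)\}^Q$ is holomorphic and uniformly bounded. Let $k_n(a)$ be its value at $s(a)$. It is even because $G(T)$ is symmetric. It has no quadratic term because $w_{s(a)}=1+aG+O(a^3)$. Cauchy's estimates give $k_n(a)=1+O(a^4)$.

Now divide $w_s(T)$ by its mean and denote the resulting kernels by $w_j$. Put $v_j^2=\binom mj\|w_j\|^2$. Then

$$
v_0=1,\qquad v_1\le CQ^{-1/2},\qquad \sum_{j\ge1}v_j^2\le v^2,
$$

where $v$ is as small as we wish once the ball is small.

Expand the product over folds and average over all permutations of the sample. The Hoeffding component of order $\ell$ is $\sum_{|J|=\ell}\chi_\ell(O_J)$, where

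$$
\chi_\ell=\sum_{j_1+\dots+j_Q=\ell}P_\ell(j)\,\mathrm{sym}(w_{j_1}\otimes\dots\otimes w_{j_Q}),\qquad
P_\ell(j)=\frac{\prod_q\binom m{j_q}}{\binom n\ell}.
$$

Here $\mathrm{sym}$ averages over the order of the arguments, and $P_\ell$ is the law of the fold counts of a random $\ell$-subset. The components are orthogonal. By the triangle inequality, their norms satisfy

$$
N_\ell\le\sum_{j_1+\dots+j_Q=\ell}P_\ell(j)^{1/2}\prod_qv_{j_q}. \tag{A.7}
$$

*Orders $1\le\ell\le Q$.* We have $P_\ell(j)\le(\ell/Q)^\ell/\prod_q j_q!$. With $x=2(\ell/Q)^{1/2}\le2$, it follows that

$$
N_\ell\le2^{-\ell}\Big(\sum_jv_jx^j/\sqrt{j!}\Big)^Q\le2^{-\ell}\exp(C\ell^{1/2}+C'v\ell),
$$

where $C'$ is an absolute constant. For small $v$ this decreases geometrically in $\ell$.

*Orders $\ell>Q$.* Split (A.7) according to whether at most $Q/10$ folds are occupied, and apply the Cauchy–Schwarz inequality to each part. Patterns of the first kind have $P_\ell$-probability at most $2^Q10^{-\ell}$. The sum of $\prod_qv_{j_q}^2$ is at most $(1+v^2)^Q$ over all patterns of all orders, and at most $2^Qv^{Q/5}$ over those of the second kind. For small $v$, therefore,

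$$
\sum_{\ell>Q}N_\ell^2\le2\{(1+v^2)/5\}^Q+2(2v^{1/5})^Q\to0 .
$$

Thus $E|\Lambda_n(s)|^2\le C$ on the ball. The mean-value inequality for holomorphic functions bounds the supremum on a smaller ball.

*The limit.* Take $s=s(a)$ and fix $\ell$. In (A.7), patterns with some $j_q\ge3$ contribute $O(Q^{-1/2})$. Indeed, summing over the location of a fold with count $j$ gives a factor $O(Q^{1-j/2}v_j)$, which is bounded for $j=1,2$ and is $O(Q^{-1/2})$ for $j\ge3$.

Patterns with $i$ ones and $l$ twos, where $i+2l=\ell$, have total probability $\{1+o(1)\}Q^{-l}\ell!/(i!\,l!\,2^l)$. Since $n^{1/2}/m\to\zeta$, Lemma A.1 gives

$$
\frac{n^{\ell/2}\chi_\ell}{\ell!}\to\sum_{i+2l=\ell}\frac{(\sqrt2\zeta\rho)^i\rho^l}{i!\,l!}\,\mathrm{sym}\big(u_3^{\otimes i}\otimes u_1^{\otimes l}\otimes u_2^{\otimes l}\big)\qquad\text{in }L^2 .
$$

Sum the displayed tensor product over distinct ordered indices and divide by $n^{\ell/2}$. Because the $u_j$ are centered and orthonormal, the result is $\mathrm{He}_i(Z_{n3})\mathrm{He}_l(Z_{n1})\mathrm{He}_l(Z_{n2})+o_P(1)$ (Rubin and Vitale, 1980). The bounds on $N_\ell$ justify summing over $\ell$, and (A.6) completes the proof. ∎

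### A.3 High Frequencies

Let $A=\sum_qg(T_q)\in\mathbb R^2$ and $\varphi_n(t)=E(e^{it\cdot A}\mid\mathcal D)$.

**Lemma A.3.** *For each $\delta_1>0$ there is $c_0>0$ such that $\sup_{|t|\ge\delta_1}E|\varphi_n(t)|\le e^{-c_0Q}$ for large $n$.*

*Proof.* Pair the folds, and first average over the halvings of each pair. Jensen's inequality and independence between pairs give

$$
E|\varphi_n(t)|^2\le\big(Ee^{it\cdot F_m}\big)^{\lfloor Q/2\rfloor},\qquad F_m=g(T_1)+g(T_2)-g(T_3)-g(T_4).
$$

In this display, folds $1,2$ and folds $3,4$ are two independent random halvings of the same $2m$ observations.

It suffices to show that $F_m$ converges in total variation to an absolutely continuous law. The characteristic function of such a law is bounded away from one in modulus on $|t|\ge\delta_1$.

The two halvings form four cells, each of size $m/2+o_P(m)$. In each cell, take the component of the vector of $Y$ values along the normalized vector of $M$ values. These components form a standard normal vector $\Xi\in\mathbb R^4$. It is independent of the halvings, of the values of $(X,S,M)$, and of the orthogonal part of $Y$.

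Condition on the latter quantities and let $\Xi$ range over a compact set. In each fold, $m^{1/2}(\Gamma-I)$ and its derivative in $\Xi$ are $O_P(1)$. Its $MY$ entry is linear in the two relevant coordinates of $\Xi$, with coefficients tending to $2^{-1/2}$. By (A.1), the four ratios $T_\eta$ converge in probability, in $C^1$ on compact sets, to a linear map $y(\Xi)$ onto

$$
\mathcal H=\{y\in\mathbb R^4:y_1+y_2=y_3+y_4\}.
$$

On regular folds the four ratios $T_\alpha$ do not depend on $\Xi$. They converge in law to a nondegenerate normal vector $x$ on $\mathcal H$.

Consider the limiting map

$$
F(x,y)=g(x_1,y_1)+g(x_2,y_2)-g(x_3,y_3)-g(x_4,y_4).
$$

It is analytic on $\mathcal H^2$ outside finitely many subspaces of codimension two, and this domain is connected. At $x=(1,1,1,1)$ and $y=(1,-1,0,0)$, its derivatives in the $y$ directions $(1,-1,0,0)$ and $(1,1,1,1)$ are $(0,4)$ and $(\sqrt2-4,0)$. Its differential in $y$ therefore has rank two almost everywhere.

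If maps converge locally in $C^1$ to a map of full rank almost everywhere, their images of a normal law converge in total variation to an absolutely continuous law. To see this, complete the maps to local diffeomorphisms, change variables and apply Scheffé's lemma. Apply this fact along a Skorokhod representation of the conditional maps, and then integrate over the conditioning variables. ∎

### A.4 Inversion

Put $\bar L_\rho=(L_\rho+L_{-\rho})/2$.

**Lemma A.4.** *There are constants $a_0,c>0$ and real, even, data-dependent functions $r_n$ with $\|r_n\|_{C^4[-a_0,a_0]}=O_P(1)$ such that*

$$
\sup_{0\le x\le a_0}\Big|P(R>x\mid\mathcal D)-\int_x^{a_0}r_n\,d\mu_0\Big|=O_P(e^{-cQ}).
$$

*For each $|a|\le a_0$ we have $r_n(a)=k_n(a)\bar L_{\rho(a)}(Z_n)+o_P(1)$.*

*Proof.* Fix a small $\delta_1>0$. Add to $A$ an independent $\mathcal N(0,\sigma^2I_2)$ vector, with $\sigma=e^{-c_0Q/4}$. In the inversion formula, Lemma A.3 bounds the frequencies outside $[-\delta_1,\delta_1]^2$ by $O_P(\sigma^{-2}e^{-c_0Q})$. Inside the square, dropping the Gaussian factor costs $O(\sigma^2)$. So the conditional density of the smoothed $A/Q$ is, uniformly in $y$,

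$$
\Big(\frac Q{2\pi}\Big)^2\int_{[-\delta_1,\delta_1]^2}\Lambda_n(it)\,e^{Q\{H(it)-it\cdot y\}}\,dt+O_P(e^{-cQ}). \tag{A.8}
$$

In particular, it is $O_P(Q^2)$.

For $y$ near $(0,1)$, let $s_y$ be the holomorphic solution of $\nabla H(s_y)=y$ near zero. Note that $s_{(a,1)}=s(a)$. For real $y$ close enough to $(0,1)$, shift the contour in (A.8) from $it$ to $s_y+it$. The side faces contribute $O_P(e^{-cQ})$, because $\operatorname{Re}H(it)\le-c$ on the boundary of the square and $\sup|\Lambda_n|=O_P(1)$.

Define

$$
\Psi_y(t)=H(s_y+it)-H(s_y)-it\cdot y,\qquad
J_n(y)=\frac{\int\Lambda_n(s_y+it)e^{Q\Psi_y(t)}dt}{\int e^{Q\Psi_y(t)}dt},
$$

with both integrals over the square. We have $\Psi_y(t)=-\frac12t^TH''(s_y)t+O(|t|^3)$ and $H''(0)=\operatorname{diag}(1,2)$. Hence $\operatorname{Re}\Psi_y(t)\le-|t|^2/4$ for all $y$ in a fixed *complex* neighborhood of $(0,1)$.

Rescaling $t$ by $Q^{-1/2}$ shows that $Q$ times the denominator tends uniformly to $2\pi\{\det H''(s_y)\}^{-1/2}\ne0$. It follows that $J_n$ is holomorphic on this neighborhood and that, uniformly there,

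$$
J_n(y)=\Lambda_n(s_y)+O_P(Q^{-1/2}). \tag{A.9}
$$

By conjugation, $J_n$ is real for real $y$.

Let $f_Q$ be the density of $A/Q$ when the $G(T_q)$ are independent standard normal variables. It satisfies (A.8) with $\Lambda_n$ replaced by one. This is because

$$
|e^{H(it)}|=(1+4t_2^2)^{-1/4}\exp\Big\{-\frac{t_1^2}{2(1+4t_2^2)}\Big\}
$$

is bounded away from one outside the square and has an integrable fifth power. Thus, near $(0,1)$, the density (A.8) equals $f_QJ_n+O_P(e^{-cQ})$.

Choose $a_0,\delta_2>0$ small and integrate over the convex sets

$$
E_x=\{y:|y_2-1|\le\delta_2,\ |y_1|\le xy_2^{1/2}\},\qquad 0\le x\le a_0 .
$$

Removing the smoothing costs $O_P(e^{-cQ})$, uniformly in $x$. Indeed, the added vector exceeds $\sigma Q^{1/2}$ in norm with probability $e^{-Q/2}$, the sets have bounded perimeter, and the smoothed density is $O_P(Q^2)$. Chernoff's bound and Lemma A.2 also give $P(A/Q\notin E_{a_0}\mid\mathcal D)=O_P(e^{-cQ})$.

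Under $f_Q$, the ratio $y_1/y_2^{1/2}$ is symmetric and its absolute value has law $\mu_0$. It is independent of $y_2\sim\chi^2_Q/Q$. The first assertion therefore holds with $r_n$ equal to the even part of

$$
a\mapsto E_{y_2}\big[J_n(ay_2^{1/2},y_2)\,1\{|y_2-1|\le\delta_2\}\big].
$$

For small $a_0$, this function is holomorphic on the disc of radius $2a_0$. By (A.9) it equals $\Lambda_n(s(a))+O_P(Q^{-1/2})$ there. Cauchy's estimates and Lemma A.2 give the remaining assertions. ∎

### A.5 Proof of Theorem 1

By contiguity it suffices to work under $P_0$. From (A.6) and $\rho'(0)^2=\kappa$,

$$
k_n(a)\bar L_{\rho(a)}(Z_n)=1+\tfrac12\kappa U_na^2+O_P(1)a^4 .
$$

Compare this with Taylor's formula for $r_n$ at a fixed $a$, and let $n\to\infty$ and then $a\to0$. Lemma A.4 yields

$$
r_n(0)=1+o_P(1),\qquad r_n''(0)=\kappa U_n+o_P(1).
$$

Since $\log B=o(Q)$, we can choose $a_n\to0$ with $Qa_n^2/\log(BQ)\to\infty$. Uniformly for bounded $\theta$,

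$$
\mu_\theta((a_n,1])\le e^{-Qa_n^2/4}=o(1/B). \tag{A.10}
$$

With probability tending to one, $r_n>0$ on $[0,a_n]$. Let $\mu^*$ be the probability law on this interval proportional to $r_n\,d\mu_0$. By Lemma A.4 and (A.10), its Kolmogorov distance from the conditional law of $R$ is $o_P(1/B)$.

Uniformly on $[0,a_n]$ and for bounded $\theta$,

$$
\frac{d\log r_n}{d(a^2)}=\frac{\kappa U_n}2+o_P(1),\qquad
\frac{d\log(d\mu_\theta/d\mu_0)}{d(a^2)}=\frac\theta2+o(1).
$$

The sequence $U_n$ is tight. Thus, with probability tending to one, $\mu^*$ lies in likelihood-ratio order between the laws $\mu_{\kappa U_n-\delta}$ and $\mu_{\kappa U_n+\delta}$ conditioned on $[0,a_n]$. The rejection probabilities of every monotone rule are ordered in the same way.

Given $\mathcal D$, the $B$ values of $R$ are independent. Changing the law of one of them by Kolmogorov distance $\varepsilon$ changes the mean of a monotone $[0,1]$-valued function by at most $\varepsilon$. All the replacements above therefore cost $o_P(1)$, uniformly over rules. ∎

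### A.6 Proof of Theorem 2 and Corollary 1

*Part (i).* Fix $\theta$. By Theorem 1 and the monotonicity of $\pi_n$,

$$
P_{(t,0)}(\text{reject})\ge\pi_n(\theta)\,P_{(t,0)}(\kappa U_n>\theta+1)-o(1).
$$

Under $h=(t,0)$, as $t\to\infty$, we have $U(Z)/t^2\xrightarrow{d}Z_2^2-1$. The probability on the right therefore tends to $\omega$ as $n\to\infty$ and then $t\to\infty$. Local validity gives

$$
\limsup_n\pi_n(\theta)\le\psi/\omega\qquad\text{for every fixed }\theta .
$$

Under any $P_h$ the sequence $U_n$ is tight, so the upper bound of Theorem 1 proves (i).

*Part (ii).* Let $b(\theta)=\log\mathrm{Beta}\{1/2,(Q-1-\theta)/2\}$. For bounded $\theta$, $b''(\theta)=O(Q^{-2})$. The chi-square divergence of $\mu_\theta$ from $\mu_0$ is therefore

$$
e^{b(2\theta)-2b(\theta)+b(0)}-1=O(Q^{-2}).
$$

If $B=o(Q^2)$, the total variation distance between the $B$-fold products tends to zero. Hence $\pi_n(\theta)-\pi_n(0)\to0$ uniformly on bounded sets, and Theorem 1 applies.

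*Corollary 1.* Put $\Pi_n=P(\text{reject}\mid\mathcal D)$. Two runs disagree with probability $2E\{\Pi_n(1-\Pi_n)\}$. By (i), $1-\Pi_n$ is bounded away from zero with probability tending to one. So $\Pi_n\to0$ in probability under $P_0$, and by contiguity under every $P_h$. ∎

### A.7 Proof of Theorem 3

*Part (i).* For fixed $\theta$, expanding (2) gives

$$
\frac{d\mu_\theta}{d\mu_0}(a)=1+\frac\theta2\Big(a^2-\frac1Q\Big)+O(Q^{-2})\qquad\text{in }L^1(\mu_0).
$$

Hence, under $\mu_\theta$,

$$
P(p\le1/2)=\frac12+\frac{d_0\theta}Q+o(Q^{-1}),\qquad d_0=\frac12E\big[(V_1^2-1)1\{|V_1|>\Phi^{-1}(3/4)\}\big]>0 .
$$

Define

$$
\hat\theta=\frac Q{d_0}\Big(\frac1B\sum_b1\{p_b\le1/2\}-\frac12\Big).
$$

Since $B/Q^2\to\infty$, Chebyshev's inequality gives $\hat\theta\to\theta$ in probability under $\mu_\theta$.

Reject when $p_1\le\psi'$ and $\hat\theta>\theta_0$. This rule is monotone, and $\pi_n(\theta)\to\psi'1\{\theta>\theta_0\}$ for $\theta\ne\theta_0$. As $U(Z)$ has no atoms, Theorem 1 shows that the rejection probability at any local parameter tends to $\psi'P\{\kappa U(Z)>\theta_0\}$.

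On a bounded set of local nulls, $P\{\kappa U(Z)>\theta_0\}\to0$ uniformly as $\theta_0\to\infty$. For $\theta_0>0$ it is always at most $P\{U(Z)>0\}$, which tends to $\omega$ at infinity along either axis. Since $\psi'\omega<\psi$, a large fixed $\theta_0$ makes the rule locally valid. Under $th$ with $t\to\infty$, $U(Z)\to\infty$ in probability. This proves (i).

*Part (ii).* For fixed $a\in(0,a_0)$, put

$$
p^*=\mu_0((a,1])=(1-a^2)^{Q/2}e^{o(Q)}.
$$

Choose $a$ so small that $Bp^*\to\infty$, the error in Lemma A.4 is $o_P(p^*)$, and

$$
\tfrac12\le k_n(a)\le\tfrac32,\qquad 0<\rho:=\rho(a)<2|h_1h_2|/|h|^2 .
$$

The law $\mu_0$ conditioned on $(a,1]$ concentrates at $a$. Lemma A.4 and the conditional Chebyshev inequality therefore give

$$
\hat L:=\frac1{Bp^*}\sum_b1\{p_b<p^*\}=k_n(a)\bar L_\rho(Z_n)+o_P(1).
$$

By contiguity this holds at every local parameter.

Reject when $\hat L\ge2/\psi$. This is a monotone quantile rule of the type introduced by Rüger (1978). At a local null, one of $Z_1,Z_2$ is standard normal. Integrating over that coordinate and over $Z_3$ gives $E\bar L_\rho(Z)=1$. Rejection implies $\bar L_\rho(Z_n)\ge1/\psi$ outside an event of vanishing probability, so Markov's inequality proves local validity.

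Under $th$, for the sign matching that of $h_1h_2$,

$$
\log L_{\pm\rho}(Z)=\frac{t^2\rho\,(2|h_1h_2|-\rho|h|^2)}{2(1-\rho^2)}+O_P(t)\to\infty\qquad(t\to\infty).
$$

The limiting power therefore tends to one. ∎

### A.8 Proof of Theorem 4

If $B$ is bounded, then $\lambda=0$. The result follows from Theorem 2(ii), because $T_B$ is standard Cauchy under $\mu_0$. By passing to subsequences, we may thus assume that $B\to\infty$.

Fix $\theta$ and let $a(p)$ be the upper $p$-quantile of $\mu_0$. Under $\mu_\theta$ the $p$-value has density

$$
f(p)=c_Q\{1-a(p)^2\}^{-\theta/2},\qquad c_Q\to1 .
$$

With $a_n$ as in Section A.5, $f\to1$ uniformly where $a(p)\le a_n$. By (A.10), the remaining values have probability $o(1/B)$.

Consequently, $B$ times the tail probabilities and truncated second moments of $\cot(\pi p)/B$ have the same limits as for uniform $p$. The convergence criterion for triangular arrays (Gnedenko and Kolmogorov, 1954, §25) gives $T_B-m_B\xrightarrow{d}\mathcal C$. The centering is the truncated mean

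$$
m_B=E\big[\cot(\pi p)\,1\{|\cot(\pi p)|\le B\}\big]=\int_{\varepsilon_B}^{1/2}\cot(\pi p)\{f(p)-f(1-p)\}\,dp,
$$

where $\varepsilon_B=\pi^{-1}\operatorname{arccot}B\sim1/(\pi B)$.

Uniformly on the range of integration, $a(p)\to0$ and

$$
f(p)-f(1-p)=\{1+o(1)\}\,\frac\theta2\,\{a(p)^2-a(1-p)^2\}.
$$

From (2), $-\log\mu_0((x,1])\sim Qx^2/2$ whenever $x\to0$ and $Qx^2\to\infty$. Hence $Qa(p)^2\sim2\log(1/p)$ as $p\to0$ within this range. Also $Qa(p)^2=O(1)$ when $p$ is bounded away from zero. It follows that

$$
m_B=\{1+o(1)\}\frac\theta{\pi Q}\int_{\varepsilon_B}^{1/2}\frac{\log(1/p)}p\,dp=\{1+o(1)\}\frac{\theta(\log B)^2}{2\pi Q}.
$$

For the monotone rule $\{T_B>x\}$ we obtain

$$
\pi_n(\theta)\to
\begin{cases}
P\{\mathcal C+\theta\lambda/(2\pi)>x\},&\lambda<\infty,\\
1\{\theta>0\},&\lambda=\infty,\ \theta\ne0 .
\end{cases}
$$

Since $\kappa/(2\pi)=9/64$ and $U(Z)$ has no atoms, Theorem 1 gives (i) and (ii). The final assertion for $\lambda>0$ follows from $U(Z)/t^2\xrightarrow{d}Z_2^2-1$ under $h=(t,0)$. ∎
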